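\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bE}{\mathbf E}
\newcommand{\bH}{\mathbf H}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bl}{\mathbf l}
\newcommand{\bmm}{\mathbf m}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\hx}{\hat{\mathbf x}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\jk}{\langle k\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Inverse electromagnetic source problems with a single multi-frequency far field intensity: uniqueness and exact resolution}
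\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an electromagnetic source from phaseless far field data at one observation direction on a bounded frequency band. Ji and Liu proved that three intensities, produced by a reference dipole with three strengths, determine the smallest strip containing the source. We show that one intensity suffices if the dipole is at any positive distance from the strip, on a known side, and that two suffice for every dipole position. Our main results are the exact stability asymptotics for one intensity, with no smallness or smoothness assumption on the source. Let the source lie at depths between $a$ and $b$ behind the dipole, let $\delta$ be the noise level, and let $N\sim\log\delta^{-1}/\log\log\delta^{-1}$. The worst-case error in the phased far field is $((b-a)/(b+a))^{(1/2+o(1))N}$. The thickest coercive boundary layer of order $\gamma$ that can escape detection has thickness $(2+o(1))(b^2-a^2)(\gamma-1)^2(\log N/N)^2$, divided by $a$ at the near face of the strip and by $b$ at the far face. Explicit sources attain all three constants.

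\medskip
\noindent{\bf Keywords:} Electromagnetic source scattering, phaseless far field data, uniqueness, phase retrieval, optimal stability.

\medskip
\noindent{\bf AMS subject classifications:} 35R30, 78A46, 30D15
\end{abstract}

\section{Introduction}
Locating a current from the electromagnetic waves it radiates is a basic task in antenna design and biomedical imaging. One frequency is not enough, since some currents do not radiate at that frequency. With many frequencies and measurements on a closed surface, stability estimates for the radiating current are known \cite{BLZ}.

Often only a few observation directions are available. The natural target for a single direction is the smallest strip, normal to that direction, which contains the source. This point of view was developed in \cite{SK,GS,AHLS}. For the Maxwell system, Ji and Liu \cite[Theorem 3.1]{JL} proved that the phased far field on a band determines the strip, provided that the plane integrals of a component of the current vanish only on a null set in the strip. Extensions to frequency dependent sources, again with phased data, are given in \cite{GH,SG}.

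A further restriction is that detectors may record only intensities. Ji and Liu add a magnetic dipole, measure with three dipole strengths, and recover the phase by triangulation. The strip is then determined by three intensities \cite[Theorem 4.2]{JL}. This is the theorem we improve. In Fourier holography one intensity suffices if the distance from the reference to the object exceeds the diameter of the object \cite{NS,HNS}. For a general reference at a shorter distance, uniqueness can fail \cite{NX}. A different route to uniqueness, due to Klibanov and Sacks \cite{KS}, uses the fact that the field has only finitely many zeros in a complex half-plane of frequencies; see also \cite{KST,K}.

We first determine how many strengths are needed (Theorem \ref{uni}). One suffices if the dipole is on a known side of the strip, however close to it. For an unrestricted position, a set of strengths suffices exactly when it spans $\C$ over $\R$. These qualitative statements follow the ideas of \cite{KS} and \cite[Proposition 6.5]{KST}. The main contribution is quantitative. For one noisy intensity on a bounded band we find the exact exponent in the stability of phase retrieval (Theorem \ref{phase}), and the resolution of each face of the strip with its exact constant (Theorem \ref{strip}). To our knowledge no such results were available for this nonlinear problem. They show that discarding two of the three intensities costs only an explicit constant factor in the resolution of the strip.

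The key step is Lemma \ref{factor}. The gap between dipole and source forces the difference of two squared intensities to have many real zeros. This is the oscillation phenomenon for functions with a spectral gap \cite{EN}. We exploit it by splitting off a factor with positive real part, in the manner of Levin and Ostrovskii \cite{LO}, and then apply potential theory. The exponent we obtain is the one known from polynomial approximation of the sign function on two intervals \cite{EY}.

Section \ref{setting} describes the data and poses three inverse problems. Sections \ref{secuni}, \ref{secphase} and \ref{secstrip} treat them in turn. Section \ref{examples} constructs the sources that give the lower bounds.

\section{The electromagnetic source problem with a reference dipole}\label{setting}
Let $\epsilon,\mu>0$ be constant. Let $\bJ\in L^\infty(\R^3)^3$ be compactly supported and independent of the frequency $\omega$. The radiating solution of
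\[
\curl\bE-i\omega\mu\bH=0,\qquad \curl\bH+i\omega\epsilon\bE=\bJ\quad\mbox{in }\R^3
\]
has the electric far field pattern
\[
\bE^\infty(\hx,k;\bJ)=i\omega\mu(\mathbb I-\hx\hx^{\rm T})\int_{\R^3}e^{-ik\hx\cdot\by}\bJ(\by)\,d\by,\qquad k=\omega\sqrt{\epsilon\mu}.
\]
We use wave numbers in $K=(k_{\min},k_{\max})$, where $0<k_{\min}<k_{\max}<\infty$. Fix an observation direction $\hx_0$, a unit vector $\bl\perp\hx_0$, and $\bmm=\hx_0\times\bl$. A magnetic dipole at $\bz_0$ with polarization $\bl$ and strength $\tau\in\C$ adds $ik\tau e^{-ik\hx_0\cdot\bz_0}\bmm$ to the far field at $\hx_0$; see \cite[Section 2]{JL}.

Define the \emph{depth} $t(\by)=\hx_0\cdot(\bz_0-\by)$, and the \emph{profile} of $\bJ$ and its Fourier transform,
\[
f(t)=\sqrt{\mu/\epsilon}\int_{t(\by)=t}\bmm\cdot\bJ\,ds,\qquad \hat f(k)=\int_\R e^{ikt}f(t)\,dt .
\]
The profile is bounded and compactly supported. The phased datum and the intensity, that is, the modulus of the $\bmm$-component of the total far field, are
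\begin{equation}\label{data}
\bmm\cdot\bE^\infty(\hx_0,k;\bJ)=ike^{-ik\hx_0\cdot\bz_0}\hat f(k),\qquad \cI(k;\bJ,\tau)=k\,|\tau+\hat f(k)| .
\end{equation}
Let $\alpha(\bJ)$ and $\beta(\bJ)$ be the least and greatest depth on $\supp\bJ$. The strip of $\bJ$ is
\[
S(\hx_0;\bJ)=\{\by:\ \alpha(\bJ)\le t(\by)\le\beta(\bJ)\}.
\]
It can be read off from $f$ whenever
\begin{equation}\label{faces}
\alpha(\bJ),\ \beta(\bJ)\in\supp f .
\end{equation}
The hypothesis in \cite{JL} is that $f\ne0$ almost everywhere on $[\alpha(\bJ),\beta(\bJ)]$, which implies \eqref{faces}. Every nonzero bounded compactly supported $f$ is the profile of a source satisfying \eqref{faces}, namely
\begin{equation}\label{lift}
\bJ(\by)=\sqrt{\epsilon/\mu}\,f(t(\by))\,\mathbf 1_{\{|\bl\cdot\by|,\,|\bmm\cdot\by|\le1/2\}}\,\bmm .
\end{equation}
The first question concerns exact data.
\begin{itemize}
\item {\bf IP1:} \emph{Which sets of dipole strengths determine the profile and the strip?}
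\end{itemize}

For noisy data fix $\tau\neq0$, $M>0$ and $0<a<b$, and put
\[
\cX=\{\bJ:\ a\le t(\by)\le b\mbox{ on }\supp\bJ,\ \ \|f\|_{L^\infty}\le M\}.
\]
The ratios $M/|\tau|$ and $b/a$ may be arbitrarily large. Sources at negative depths are reduced to this case by replacing $(f(t),\tau)$ with $(\overline{f(-t)},\bar\tau)$, which preserves the intensity. We call $\bJ_1,\bJ_2\in\cX$ \emph{$\delta$-close} if
\[
|\cI(k;\bJ_1,\tau)-\cI(k;\bJ_2,\tau)|\le\delta\qquad\mbox{for all }k\in K .
\]
\begin{itemize}
\item {\bf IP2:} \emph{How far apart can the phased data of two $\delta$-close sources be?}
\item {\bf IP3:} \emph{How far apart can the faces of their strips be?}
\end{itemize}
The answers involve the largest integer $N=N(\delta)$ with $N!\le1/\delta$. By Stirling's formula,
\[
N\sim\frac{\log(1/\delta)}{\log\log(1/\delta)}\qquad\mbox{as }\delta\to0 .
\]

We write $\jk=1+|k|$ and $\Phi^*(k)=\overline{\Phi(\bar k)}$. The letter $C$ denotes positive constants which may change from line to line. They are independent of $\delta$ and of the sources in $\cX$.

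\section{Uniqueness for IP1}\label{secuni}
When a single strength is used we divide the profiles by $\tau$, and so assume $\tau=1$. This changes $M$ and the noise level by constant factors, which affects none of the asymptotics below. For $\bJ_1,\bJ_2\in\cX$ with profiles $f_1,f_2$ set
\begin{equation}\label{defs}
F_j=1+\hat f_j,\quad U=F_1-F_2,\quad G=\tfrac12(F_1+F_2),\quad D=F_1F_1^*-F_2F_2^*=UG^*+GU^* .
\end{equation}
These entire functions are bounded by $Ce^{b|\im k|}$, and $|U(k)|\le Ce^{-a\im k}$ for $\im k\ge-1$. We want to divide by $G$. As the sources are not small, we must first control its zeros.

\begin{lemma}\label{zeros}
The zeros $k_1,\dots,k_\nu$ of $G$ in $\im k>-2$, listed with multiplicity, satisfy $\nu\le C$. Moreover
\begin{equation}\label{minmod}
|G(k)|\ge C^{-1}\prod_{j=1}^\nu\min(1,|k-k_j|),\qquad \im k\ge-1 .
\end{equation}
\end{lemma}
\begin{proof}
We have $G=1+\hat g$ with $\supp g\subset[a,b]$ and $|g|\le M$. Choose $L\ge1$, depending only on $a,b,M$, such that $|\hat g|\le1/2$ for $\im k\ge L$. In that half-plane \eqref{minmod} is clear.

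Let $x\in\R$, and let $B_j$ be the disc with center $x+iL$ and radius $j(L+4)$. We have $|G|\le C$ on $B_4$ and $|G|\ge1/2$ at the center. By Jensen's formula $G$ has at most $C$ zeros in $B_2$. Let $p$ be the monic polynomial with these zeros. Then $G/p$ has no zeros in $B_2$, its modulus is at most $C$ by the maximum principle in $B_4$, and its modulus at the center is at least $C^{-1}$. Harnack's inequality gives $|G/p|\ge C^{-1}$ on $B_1$. Zeros with $\im k\le-2$ are at distance at least $1$ from the half-plane $\im k\ge-1$. Hence \eqref{minmod} holds for $\re k=x$ and $-1\le\im k\le L$.

It remains to count the zeros. We have $|\hat g(k_j)|=1$, so the integral of $|\hat g|^2$ over the unit disc about $k_j$ is at least $\pi$. By Plancherel's theorem its integral over $-3<\im k<L+1$ is at most $C$. Thus a maximal $2$-separated set of the $k_j$ has at most $C$ elements. The discs of radius $2$ about these elements cover all the $k_j$, and each lies in one of the discs $B_2$. Therefore $\nu\le C$.
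\end{proof}

Define
\[
q(k)=\prod_{j=1}^\nu\frac{(k-k_j)(k-\bar k_j)}{(1+|k_j|)^2},\qquad W=\frac{qU}{G},\qquad Q=\frac{q}{GG^*}.
\]
Then $q=q^*$ is nonnegative on $\R$, $W$ is holomorphic in $\im k>-2$, and $Q$ is holomorphic without zeros in $|\im k|<2$. For all $k,z\in\C$,
\begin{equation}\label{elem}
\frac{\min(1,|k-z|)}{2+|k|}\le\frac{|k-z|}{1+|z|}\le\jk\min(1,|k-z|).
\end{equation}
Together with Lemma \ref{zeros} and \eqref{defs}, this gives
\begin{align}
&|W(k)|\le C\jk^Ce^{-a\im k}, && \im k\ge-1,\label{Wbound}\\
&W+W^*=QD,\qquad |Q(k)|\le C\jk^C, && |\im k|\le1,\label{jump}\\
&|D|\le C|U|,\qquad q\,|U|\le C|W|, && k\in\R .\label{real}
\end{align}
We also put
\begin{equation}\label{Psi}
\Psi=W\ \mbox{ for }\im k\ge0,\qquad \Psi=-W^*\ \mbox{ for }\im k<0 .
\end{equation}

\begin{theorem}\label{uni}
Let $\bJ_1,\bJ_2$ be bounded compactly supported sources with profiles $f_1,f_2$.
\begin{itemize}
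\item[(i)] Suppose both supports lie in $\{t(\by)>0\}$, and let $\tau_1,\tau_2\neq0$. If $\cI(\cdot\,;\bJ_1,\tau_1)=\cI(\cdot\,;\bJ_2,\tau_2)$ on $K$, then $f_1/\tau_1=f_2/\tau_2$.
\item[(ii)] Let $\bz_0$ be arbitrary, and let $\tau_1,\tau_2$ be linearly independent over $\R$. If $\cI(\cdot\,;\bJ_1,\tau_j)=\cI(\cdot\,;\bJ_2,\tau_j)$ on $K$ for $j=1,2$, then $f_1=f_2$.
\end{itemize}
In either case $S(\hx_0;\bJ_1)=S(\hx_0;\bJ_2)$ if both sources satisfy \eqref{faces}.
\end{theorem}
\begin{proof}
(i) By analyticity $|\tau_1+\hat f_1|=|\tau_2+\hat f_2|$ on $\R$. Letting $k\to\infty$ gives $|\tau_1|=|\tau_2|$. Apply the preceding construction to $f_j/\tau_j$, with suitable $a,b,M$. Then $D=0$, so $\Psi$ is entire by \eqref{jump}. By \eqref{Wbound} it is a polynomial which tends to zero along the imaginary axis. Hence $W=0$ and $U=0$.

(ii) After multiplying strengths and profiles by one unimodular constant, we have $\tau_j=x_j+iy$ with $x_1\ne x_2$ and $y\ne0$. Subtracting the two squared intensities gives $\re\hat f_1=\re\hat f_2$ on $\R$. It follows that
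\[
(\im\hat f_1-\im\hat f_2)(\im\hat f_1+\im\hat f_2+2y)=0\quad\mbox{on }\R .
\]
Both factors are real analytic and the second tends to $2y$ at infinity. So the first vanishes.
\end{proof}

\begin{remark}
Three noncollinear strengths always include two that are independent over $\R$. Thus (ii) contains \cite[Theorem 4.2]{JL}. In (i) the strip is determined even if the strength is unknown. Neither part can be relaxed, as the following profiles and \eqref{lift} show.
\begin{itemize}
\item If all strengths lie in $e^{i\theta}\R$, then $f(t)$ and $e^{2i\theta}\overline{f(-t)}$ give the same intensities. Their strips are mirror images.
\item The condition $t(\by)>0$ cannot be replaced by $t(\by)\ge0$. Let $\tau=1$, $A=(e^{-1}-e^{-2})^{-1}$ and
\[
f_1=-A\mathbf 1_{(1,2)},\qquad f_2=2e^t\mathbf 1_{(0,1)}+A(1-2e^{t-2})\mathbf 1_{(1,2)} .
\]
Integration by parts gives $(k-i)F_2=(k+i)F_1$. The intensities agree, but the strips do not.
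\end{itemize}
\end{remark}

\section{Exact stability of phase retrieval for IP2}\label{secphase}
Let $\mathcal E(\delta)$ be the supremum of $|\bmm\cdot\bE^\infty(\hx_0,k;\bJ_1)-\bmm\cdot\bE^\infty(\hx_0,k;\bJ_2)|$ over $k\in K$ and all $\delta$-close pairs in $\cX$.

\begin{theorem}\label{phase}
For all $0<a<b$, $M>0$, $\tau\ne0$ and every band $K$,
\[
\mathcal E(\delta)=\Big(\frac{b-a}{b+a}\Big)^{(1/2+o(1))N(\delta)}\qquad\mbox{as }\delta\to0 .
\]
\end{theorem}

Thus $\mathcal E(\delta)$ decays faster than every power of $1/\log(1/\delta)$, but no H\"older estimate holds. We prove the upper bound here and the lower bound in Section \ref{examples}.

Take any sequence of $\delta$-close pairs with $\delta\to0$. We suppress the index of the sequence; all limits are taken along it. Since $D=|F_1|^2-|F_2|^2$ on $\R$,
\begin{equation}\label{small}
|D|\le C^N/N!\qquad\mbox{on }K .
\end{equation}
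This is the only consequence of closeness that we use.

For a sequence of functions $\Phi$ with $|\Phi(k)|\le C\jk^Ce^{C|\im k|}$, define
\[
[\Phi](\zeta)=\inf_{\rho>0}\ \limsup\ \sup_{|\zeta'-\zeta|<\rho}\frac1N\log|\Phi(N\zeta')| .
\]
This function is upper semicontinuous. Its value at $\zeta$ is the limit of $N^{-1}\log|\Phi(N\zeta_N)|$ along some subsequence with $\zeta_N\to\zeta$. By the sub-mean value inequality and Fatou's lemma, $[\Phi]$ is therefore subharmonic on any open set where the functions $\Phi(N\,\cdot)$ are holomorphic. We allow the value $-\infty$ identically. If $[\Phi]\le w$ on a compact set, with $w$ finite and continuous, then $N^{-1}\log|\Phi(N\zeta)|\le w(\zeta)+o(1)$ uniformly on that set.

We use two standard facts \cite{R}. The first is the Poisson inequality: if $\Phi$ is entire and $|\Phi(k)|\le Ce^{c|\im k|}$ in the upper or lower half-plane, then in that half-plane
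\begin{equation}\label{poisson}
\log|\Phi(k)|\le c|\im k|+\frac1\pi\int_\R\frac{|\im k|}{|x-k|^2}\log|\Phi(x)|\,dx .
\end{equation}
The second is the extended maximum principle. Let $\Gamma_c=\{x\in\R:|x|\ge1/c\}$. A subharmonic function on $\C\setminus(\Gamma_c\cup\{0\})$ which is bounded above, and has nonpositive upper limits on $\Gamma_c$, is nonpositive.

The comparison functions are $V_c(\zeta)=V(c\zeta)$ for $c>0$, where
\[
V(\zeta)=\re\sqrt{1-\zeta^2}+\log\bigg|\frac{\zeta}{1+\sqrt{1-\zeta^2}}\bigg|
\]
with the principal square root. The function $V_c$ is harmonic off $\Gamma_c\cup\{0\}$ and extends continuously by $0$ to $\Gamma_c$. Also
\begin{equation}\label{Vasym}
V_c(\zeta)=\log(ec|\zeta|/2)+o(1)\quad(\zeta\to0),\qquad V_c(\zeta)=c|\im\zeta|+o(1)\quad(\zeta\to\infty).
\end{equation}
Locally $V$ is the real part of a primitive of $\sqrt{1-\zeta^2}/\zeta$. Hence $V_c$ is even, nonpositive and nondecreasing in $|x|$ on $\R$, and
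\begin{equation}\label{Vmass}
\Delta V_c=2\pi\delta_0+2\sqrt{c^2-x^{-2}}\,dx|_{\Gamma_c},\qquad \frac1\pi\int_\R|V_c|\,dx=\frac1{2c},
\end{equation}
where $\delta_0$ is the unit mass at the origin.

\begin{lemma}\label{band}
Let $\Phi$ be a sequence of entire functions with $|\Phi(k)|\le C\jk^Ce^{c|\im k|}$. Suppose $|\Phi|\le C^N/N!$ on a fixed segment in $\C$ of positive length. Then $|\Phi(k)|\le(C\jk/N)^N$ for $|k|\le N$, and $[\Phi]\le V_c$ in $\C$.
\end{lemma}
\begin{proof}
Let $p$ be the Taylor polynomial of $\Phi$ at $0$ of degree $N-1$. Cauchy's estimates on $|k|=2N$ give $|\Phi-p|\le(C|k|/N)^N$ for $|k|\le N$. So $|p|\le(C/N)^N$ on the segment. By the Bernstein--Walsh inequality, a polynomial of degree at most $N$ bounded by $1$ on the segment is bounded by $(C\jk)^N$ in $\C$. This proves the first claim.

Consequently $[\Phi]\le\log|\zeta|+C$ for $|\zeta|<1$, while $[\Phi]\le c|\im\zeta|$ everywhere. By \eqref{Vasym}, $[\Phi]-V_c$ is bounded above, and it is nonpositive on $\Gamma_c$. The extended maximum principle gives the second claim.
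\end{proof}

Call a sequence $g$ of nonnegative functions on $\R$ \emph{negligible} if
\[
\int_\R\frac{\log^+g(Nx)}{1+x^2}\,dx=o(N).
\]
Products of negligible sequences are negligible. By \eqref{elem} and $\nu\le C$, the sequence $1/q$ is negligible, the integral being $O(\log N)$.

\begin{lemma}\label{transfer}
Let $\Phi$ be a sequence of entire functions with $|\Phi(k)|\le Ce^{c|\im k|}$. Suppose $|\Phi|\le g|\Phi_1|$ almost everywhere on $\R$, where $g$ is negligible and $|\Phi_1(k)|\le C\jk^C$ on $\R$. If $w:\R\to[-\infty,0]$ is continuous and $[\Phi_1]\le w$ on $\R$, then $[\Phi]\le w$ on $\R$.
\end{lemma}
\begin{proof}
We have $N^{-1}\log|\Phi_1(Nx)|\le C\log(2+|x|)$. So \eqref{poisson} and Fatou's lemma give, for nonreal $\zeta$,
\[
[\Phi](\zeta)\le c|\im\zeta|+\frac1\pi\int_\R\frac{|\im\zeta|}{|x-\zeta|^2}\,w(x)\,dx .
\]
The right side has upper limit at most $w(x_0)$ as $\zeta\to x_0\in\R$. Now apply the sub-mean value inequality to $[\Phi]$ on small circles about $x_0$.
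\end{proof}

Lemma \ref{band} gives $[D]\le V_b$. This bound ignores the gap between the dipole and the source. The next lemma uses the gap.

\begin{lemma}\label{factor}
On $\R$ we have $[D]\le\frac12V_{b-a}$.
\end{lemma}
\begin{proof}
We may discard the terms of the sequence with $D\equiv0$. Let $\mathcal Z$ be the discrete set of real zeros of $D$. By \eqref{jump}, $2\re W=QD$ does not vanish on $\R\setminus\mathcal Z$. There we define the real analytic function
\[
\vartheta=\arctan\frac{\im W}{\re W}\in\Big(-\frac\pi2,\frac\pi2\Big).
\]
Let $\Omega$ be the zero-free holomorphic function in $\im k>0$ whose argument is the Poisson integral of $\vartheta$, normalized by $|\Omega(i)|=1$. It extends analytically and without zeros across $\R\setminus\mathcal Z$, with argument $\vartheta$ there. Both $\Omega$ and $1/\Omega$ have positive real part. The Herglotz representation therefore gives
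\begin{equation}\label{herglotz}
|\Omega(k)|+|\Omega(k)|^{-1}\le C\jk^2/\im k,\qquad \im k>0 .
\end{equation}

The function $Z=W/\Omega$ is real on $\R\setminus\mathcal Z$. By reflection it extends holomorphically to $\C\setminus\mathcal Z$, and by \eqref{Wbound} and \eqref{herglotz},
\begin{equation}\label{Zbound}
|Z(k)|\le C\jk^Ce^{-a|\im k|}/|\im k| .
\end{equation}
The mean of $\log(1/|\im k|)$ over any circle of radius $\rho$ is at most $\log(2/\rho)$. For $k$ near $x\in\mathcal Z$, apply the sub-mean value inequality to $\log|Z|$ on the circle of radius $|k-x|/2$ about $k$. This gives $Z(k)=O(|k-x|^{-1})$, so $Z$ has at most a simple pole at $x$. Since $D(x)=0$, the function
\[
Y=DZ
\]
is entire. The same inequality for $\log|Y|$ on unit circles shows that
\[
|Y(k)|\le C\jk^Ce^{(b-a)|\im k|}.
\]
By \eqref{small}, the first claim of Lemma \ref{band} and \eqref{Zbound}, we have $|Y|\le C^N/N!$ on the segment $K+i$. A second use of Lemma \ref{band} gives $[Y]\le V_{b-a}$.

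On $\R$, \eqref{real} yields $|D|^2\le C|DW|/q=C|Y||\Omega|/q$ almost everywhere. The function $\re\sqrt\Omega$ is positive harmonic and $|\Omega|^{1/2}\le\sqrt2\,\re\sqrt\Omega$. Hence
\[
\frac1\pi\int_\R\frac{|\Omega(Nx)|^{1/2}}{1+x^2}\,dx\le\sqrt2\,\re\sqrt{\Omega(iN)}\le C\sqrt N .
\]
So $|\Omega|/q$ is negligible. Lemma \ref{transfer} with $\Phi=D^2$ and $\Phi_1=Y$ completes the proof.
\end{proof}

\begin{proposition}\label{main}
On $\R$,
\[
[U]\le u_*:=\tfrac12(V_{b-a}-V_{b+a}),\qquad [D]\le v_*:=\tfrac12(V_{b-a}+V_{b+a}),
\]
where $u_*(0)=\frac12\log\frac{b-a}{b+a}$ is defined by continuity.
\end{proposition}
\begin{proof}
The function $[D]-v_*$ is subharmonic off $\Gamma_{b+a}\cup\{0\}$. It is bounded above, because $[D]\le V_b$ and $V_b-v_*$ is bounded by \eqref{Vasym}. It is nonpositive on $\Gamma_{b+a}$ by Lemma \ref{factor}. The extended maximum principle gives $[D]\le v_*$.

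By \eqref{Vasym} and \eqref{Vmass}, $u_*$ is finite, continuous and superharmonic in $\C$. It satisfies $u_*+a|\im\zeta|\to0$ at infinity, and $\frac12V_{b-a}\le u_*\le0$ on $\R$. Let $u=[\Psi]$, with $\Psi$ from \eqref{Psi}. Then $u$ is subharmonic off $\R$, and $u\le-a|\im\zeta|$ by \eqref{Wbound}.

We claim that if $x\in\R$ and $c>\frac12V_{b-a}(x)$, then $\max(u,c)$ is subharmonic near $x$. By Lemma \ref{factor} there are $c'<c$ and $\rho>0$ such that $|D(k)|\le e^{c'N}$ for $|k-Nx|\le3\rho N$ and large $N$. For nonreal $k$ with $|k-Nx|<\rho N$ put
\[
\mathcal C(k)=\frac1{2\pi i}\int_{N(x-2\rho)}^{N(x+2\rho)}\frac{Q(s)D(s)}{s-k}\,ds .
\]
Replace the path by the other three sides of the rectangle of height $1$ on the side of $\R$ opposite to $k$. By \eqref{jump} we get $|\mathcal C|\le e^{cN}$ for large $N$. Both $\Psi$ and $\mathcal C$ jump by $QD$ across $\R$, so $\Psi-\mathcal C$ extends holomorphically to the disc. Thus $\max(u,c)=\max([\Psi-\mathcal C],c)$ is subharmonic in $|\zeta-x|<\rho$, as claimed.

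Suppose that $u-u_*$ is positive somewhere. It is upper semicontinuous, with nonpositive upper limit at infinity. So it attains a positive maximum on a nonempty compact set $A$. By the maximum principle, $A$ contains a neighborhood of each of its nonreal points. If $x\in A$ is real, then $u(x)>u_*(x)\ge\frac12V_{b-a}(x)$. Choose $c$ strictly between $\frac12V_{b-a}(x)$ and $u(x)$. Near $x$ the function $c-u_*$ stays below the maximum. The subharmonic function $\max(u,c)-u_*$ thus has a local maximum at $x$ and is constant near $x$. Again $A$ contains a neighborhood of $x$. Hence $A$ is open, which is impossible. We conclude that $u\le u_*$.

Finally $|U|\le C|\Psi|/q$ on $\R$ by \eqref{real}, and Lemma \ref{transfer} gives $[U]\le u_*$ on $\R$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{phase}]
The inequality $[U](0)\le u_*(0)$ implies that for each fixed $R$,
\begin{equation}\label{disc}
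\max_{|k|\le R}|U(k)|\le\Big(\frac{b-a}{b+a}\Big)^{(1/2+o(1))N}.
\end{equation}
The sequence of pairs was arbitrary, so the bound follows from \eqref{data}.
\end{proof}

\section{Exact resolution of the strip for IP3}\label{secstrip}
An arbitrarily weak current can change the strip, so a quantitative form of \eqref{faces} is needed. Fix $\gamma>1$ and $c_0>0$. A function $h$ is \emph{coercive on $(0,\eta)$} if there is $\theta\in\R$ such that
\begin{equation}\label{coercive}
\re(e^{i\theta}h)\ge0\ \mbox{ a.e. on }(0,\eta),\qquad \int_0^s\re(e^{i\theta}h)\,dt\ge c_0s^\gamma\quad\mbox{for }0<s\le\eta .
\end{equation}
We say that $\bJ_1$ \emph{protrudes from $\bJ_2$ by $\eta$ at the near face} if $\bJ_2$ vanishes at depths below $\alpha(\bJ_1)+\eta$, and $s\mapsto f_1(\alpha(\bJ_1)+s)$ is coercive on $(0,\eta)$. At the \emph{far face} we require instead that $\bJ_2$ vanish at depths above $\beta(\bJ_1)-\eta$, and that $s\mapsto f_1(\beta(\bJ_1)-s)$ be coercive on $(0,\eta)$. No sign condition is imposed on $\bJ_2$, or on $\bJ_1$ outside the protruding layer.

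Let $\eta_{\rm near}(\delta)$ and $\eta_{\rm far}(\delta)$ be the suprema of these $\eta$ over all $\delta$-close pairs in $\cX$. They measure the thickest coercive layers that one intensity can miss.

\begin{theorem}\label{strip}
For all $0<a<b$, $M>0$, $\tau\ne0$, $c_0>0$, $\gamma>1$ and every band $K$, as $\delta\to0$,
\[
\eta_{\rm near}(\delta)\sim\frac{2(b^2-a^2)}{a}(\gamma-1)^2\Big(\frac{\log N}{N}\Big)^2,\qquad
\eta_{\rm far}(\delta)\sim\frac{2(b^2-a^2)}{b}(\gamma-1)^2\Big(\frac{\log N}{N}\Big)^2 .
\]
\end{theorem}

The lower bounds are proved in Section \ref{examples}. For the upper bounds we show that the thickness of a coercive layer is governed by a logarithmic integral of the Fourier transform.

\begin{lemma}\label{edge}
Let $h$ be a uniformly bounded sequence of functions supported in a fixed interval $[0,L]$. Suppose $[\hat h]\le w$ on $\R$, where $w:\R\to[-\infty,0]$ is continuous, has compact support, and $\sigma=\pi^{-1}\int|w|\,dx\in(0,\infty)$. If $h$ is coercive on $(0,\eta)$, where $\eta$ may vary along the sequence, then
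\[
\limsup\ \eta\,(N/\log N)^2\le(\gamma-1)^2/\sigma .
\]
\end{lemma}
\begin{proof}
Fix $0<\sigma_1<\sigma$ and let $\supp w\subset[-X,X]$. For small $\varepsilon>0$ the function $w_1=\min(0,\max(w,-1/\varepsilon)+\varepsilon)$ satisfies $\pi^{-1}\int|w_1|>\sigma_1$. For large $N$ we have $\log|\hat h(Nx)|\le C+Nw_1(x)$ on $\R$. Choose $R$ so that $\pi^{-1}(R+X)^{-2}\int|w_1|\ge\sigma_1R^{-2}$. Put
\[
\Lambda=\sigma_1N^2,\qquad t_*=\sigma_1/R^2,\qquad \Sigma=\{p:\ |p|=RN,\ \re p\ge0\}.
\]
On $|p|=RN$ we have $\re(\Lambda/p)=t_*\re p$. Inequality \eqref{poisson} with $c=0$ gives $\log|\hat h(ip)|\le C-t_*\re p$ on $\Sigma$. Therefore
\begin{equation}\label{arc}
|\hat h(ip)\,e^{\Lambda/p}|\le C,\qquad p\in\Sigma .
\end{equation}

Orient $\Sigma$ counterclockwise and define
\[
B(t)=\frac1{2\pi i}\int_\Sigma e^{pt+\Lambda/p}\Big(\frac p\Lambda\Big)^2\frac{dp}p,\qquad T(x)=\sum_{j\ge0}\frac{x^j}{j!\,(j+2)!}.
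\]
By residues, the same integral over the full circle is $T(\Lambda t)$. On that circle $|e^{pt+\Lambda/p}|=e^{(t+t_*)\re p}$ and $|p/\Lambda|^2\le CN^{-2}$. We estimate the right half of the circle if $t<-t_*$, and the left half if $t\ge-t_*$. This gives
\begin{equation}\label{kernel}
B(t)=T(\Lambda t)\mathbf 1_{\{t\ge-t_*\}}+O(N^{-2})\qquad\mbox{uniformly for }t\in\R .
\end{equation}
For $x>0$, $T(-x)=J_2(2\sqrt x)/x$ and $T(x)=I_2(2\sqrt x)/x$, where $J_2$ and $I_2$ are Bessel functions. Thus $T$ is integrable on $(-\infty,0)$. On $(0,\infty)$ it is positive and increasing, with $\log T(x)\sim2\sqrt x$ at infinity.

Suppose that $\eta\ge\eta_1:=\lambda^2(\log N)^2/\Lambda$ along a subsequence, for some fixed $\lambda>0$. Since $N\eta_1\to0$, \eqref{arc} gives
\[
\int_0^Lh(s)B(\eta_1-s)\,ds=\frac1{2\pi i}\int_\Sigma\hat h(ip)\,e^{p\eta_1+\Lambda/p}\Big(\frac p\Lambda\Big)^2\frac{dp}p=O(N^{-2}).
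\]
Insert \eqref{kernel}. The range $s>\eta_1$ contributes $O(N^{-2})$, because $h$ is bounded and $T$ is integrable on $(-\infty,0)$. By \eqref{coercive}, for each fixed $\rho\in(0,1)$,
\[
CN^{-2}\ge\Big|\int_0^{\eta_1}h(s)T(\Lambda(\eta_1-s))\,ds\Big|\ge c_0(\rho\eta_1)^\gamma\,T\big((1-\rho)\Lambda\eta_1\big)=N^{-2\gamma+2\lambda\sqrt{1-\rho}+o(1)} .
\]
Hence $\lambda\sqrt{1-\rho}\le\gamma-1$. Let $\rho\to0$ and then $\sigma_1\to\sigma$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{strip}]
Take a sequence of $\delta$-close pairs in which $\bJ_1$ protrudes by $\eta$ at the near face. Then $h(s)=(f_1-f_2)(\alpha(\bJ_1)+s)$ is supported in $[0,b]$ and coercive on $(0,\eta)$. Proposition \ref{main} gives $[\hat h]\le u_*$ on $\R$. By \eqref{Vmass}, Lemma \ref{edge} applies with
\[
\sigma=\frac1{4(b-a)}-\frac1{4(b+a)}=\frac{a}{2(b^2-a^2)} .
\]

Now let $\bJ_1$ protrude by $\eta$ at the far face, and write $\beta=\beta(\bJ_1)$. With $\tilde f(t)=\overline{f(-t)}$ we have $D=\hat d$, where
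\[
d=(f_1-f_2)+(\tilde f_1-\tilde f_2)+f_1*\tilde f_1-f_2*\tilde f_2 .
\]
Both profiles are supported in $[a,\beta]$. So $d$ is uniformly bounded, is supported in $[-\beta,\beta]$, and equals $f_1-f_2$ for $t>\beta-a$. Thus $h(s)=d(\beta-s)$ is supported in $[0,2b]$ and coercive on $(0,\min(\eta,a))$. Since $v_*$ is even, Proposition \ref{main} gives $[\hat h]\le v_*$ on $\R$. Lemma \ref{edge} applies with
\[
\sigma=\frac1{4(b-a)}+\frac1{4(b+a)}=\frac{b}{2(b^2-a^2)} .
\]
In particular $\min(\eta,a)\to0$, so the resulting bound holds for $\eta$ itself.
\end{proof}

The theorem applies to Lipschitz supports under the positivity condition of \cite[Remark 3.2]{JL}.

\begin{corollary}\label{cone}
Fix a bounded open circular cone and $c_1>0$. Consider the nonzero sources in $\cX$ such that each point of $\supp\bJ$ is the vertex of a congruent cone in $\supp\bJ$, and $\re(e^{i\theta}\bmm\cdot\bJ)\ge c_1$ a.e. on $\supp\bJ$ for some $\theta$. The strips of any two such $\delta$-close sources are at Hausdorff distance at most
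\[
\Big(\frac{8(b^2-a^2)}{a}+o(1)\Big)\Big(\frac{\log N}{N}\Big)^2 .
\]
\end{corollary}
\begin{proof}
Place a cone at a point of the support on a face of the strip. For $s$ below a fixed $r>0$, the part of the cone within distance $s$ of its vertex has volume at least $s^3/C$. So \eqref{coercive} holds at both faces with $\gamma=3$ and $\eta=r$. If corresponding faces of the two strips are at distance $\eta>0$, one source protrudes from the other by $\min(\eta,r)$. Apply Theorem \ref{strip}.
\end{proof}

\begin{remark}
We note two consequences of the proofs.
\begin{itemize}
\item If the intensity is measured with error at most $\delta$, every source in $\cX$ which fits it within $\delta$ is $2\delta$-close to the true source. Since $N(2\delta)\sim N(\delta)$, the upper bounds apply to every such fit.
\item Suppose the two intensities agree at $N$ distinct wave numbers in $K$. On $\R$ the function $D$ is real and $|D^{(N)}|\le Cb^N$. The remainder formula for Lagrange interpolation then gives \eqref{small}. So all the upper bounds also hold for finitely many exact measurements, with $N$ equal to their number.
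\end{itemize}
\end{remark}

\section{Extremal examples}\label{examples}
We now prove the lower bounds. We keep $\tau=1$, construct profiles, and pass to sources by \eqref{lift}. Put
\[
n=\big\lceil\tfrac12\big(N+N/\sqrt{\log N}\big)\big\rceil=(\tfrac12+o(1))N .
\]
Since $(2n)!/(N+1)!\ge N^{2n-N-1}$ and $(N+1)!>1/\delta$, we have $C^n/(2n)!\le\delta$ for every fixed $C$ and small $\delta$.

Suppose that $D$ vanishes to order $2n$ at $k=0$ and that $|G|\ge1/2$ on $K$. Taylor's formula gives $|D|\le C^n/(2n)!$ on $K$, and $|F_1|+|F_2|\ge1$ there. The two sources are then $\delta$-close. We arrange this by means of the Legendre polynomials $P_j$, which satisfy
\begin{equation}\label{legendre}
|P_j(\xi)|\le1\quad(|\xi|\le1),\qquad |P_j(\xi)|\le\big(|\xi|+\sqrt{\xi^2-1}\big)^j\le e^{j\sqrt{2(|\xi|-1)}}\quad(|\xi|\ge1)
\end{equation}
for real $\xi$.

\subsection{The lower bound in Theorem \ref{phase}}
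Let $\xi$ be the increasing affine map of $[a^2,b^2]$ onto $[-1,1]$, and take
\[
f_1(t)=-f_2(t)=iMP_n(\xi(t^2))\mathbf 1_{[a,b]}(t).
\]
Then $G=1$ and $D(k)=-4M\int_a^bP_n(\xi(t^2))\sin kt\,dt$. The substitution $x=t^2$ shows that $P_n(\xi(t^2))$ is orthogonal to $t^{2j+1}$ on $[a,b]$ for $j<n$. Hence $D=O(k^{2n+1})$ and the pair is $\delta$-close.

Let $z=(b^2+a^2)/(b^2-a^2)$. Up to a constant factor, $|U(0)|$ equals
\[
\Big|\int_{-1}^1\frac{P_n(s)}{\sqrt{s+z}}\,ds\Big|=\frac{\Gamma(n+\frac12)}{\Gamma(\frac12)\,n!}\int_{-1}^1\Big(\frac{1-s^2}{2(s+z)}\Big)^n\frac{ds}{\sqrt{s+z}} ,
\]
by Rodrigues' formula and $n$ integrations by parts. The $n$th root of the right side tends to
\[
\max_{|s|\le1}\frac{1-s^2}{2(s+z)}=z-\sqrt{z^2-1}=\frac{b-a}{b+a}.
\]
Thus $|U(0)|=((b-a)/(b+a))^{(1/2+o(1))N}$. The two-constants theorem in $\{|k|<2k_{\max}\}\setminus\overline K$ gives, for a fixed $\rho\in(0,1)$,
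\[
|U(0)|\le\Big(\sup_K|U|\Big)^{\rho}\Big(\max_{|k|=2k_{\max}}|U|\Big)^{1-\rho}.
\]
By \eqref{disc} we obtain $\sup_K|U|\ge((b-a)/(b+a))^{(1/2+o(1))N}$. Theorem \ref{phase} is proved. \qed

\subsection{The lower bounds in Theorem \ref{strip}}
Let $t_0=a$ for the near face and $t_0=b$ for the far face. Fix $0<\lambda<\gamma-1$ and put
\[
\eta=\frac{2(b^2-a^2)}{t_0}\,\lambda^2\Big(\frac{\log N}N\Big)^2 .
\]
Split $[a,b]$ into the interval $I_0$ of length $\eta$ adjacent to $t_0$ and the remaining interval $I_1$. Let
\[
w(t)=\gamma c_0|t-t_0|^{\gamma-1}\mathbf 1_{I_0}(t).
\]
Let $\ell$ be the length of the interval $\{t^2:t\in I_1\}$, and let $\xi$ map that interval affinely onto $[-1,1]$. For $r=0,1$ define
\[
v_r(t)=2t^{1-r}\,\mathbf 1_{I_1}(t)\sum_{j<n}\frac{2j+1}{\ell}\,P_j(\xi(t^2))\int_{I_0}w(s)s^rP_j(\xi(s^2))\,ds .
\]
By orthogonality,
\begin{equation}\label{moments}
\int(w-v_r)\,t^{2j+r}\,dt=0,\qquad 0\le j<n,\quad r=0,1 .
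\end{equation}
For $s\in I_0$ we have $|\xi(s^2)|-1\le(4+o(1))t_0\eta/(b^2-a^2)$. So \eqref{legendre} gives $|P_j(\xi(s^2))|\le N^{2\lambda+o(1)}$ for $j<n$. As $\int w=c_0\eta^\gamma$,
\[
\|v_r\|_{L^\infty}\le N^{2-2\gamma+2\lambda+o(1)}\to0 .
\]

Now take
\[
f_1=w-\tfrac12(v_0+v_1),\qquad f_2=\tfrac12(v_0-v_1).
\]
These real profiles tend to zero uniformly. For small $\delta$ the sources therefore lie in $\cX$, and $|G|\ge1/2$ on $K$. On $I_0$ we have $f_1=w$ and $f_2=0$, so $\bJ_1$ protrudes from $\bJ_2$ by $\eta$.

Since $f_1-f_2=w-v_0$ and $f_1+f_2=w-v_1$, \eqref{moments} shows that $\re U$ and $\im G$ are $O(k^{2n})$ for real $k\to0$. The same is then true of
\[
D=2(\re U\,\re G+\im U\,\im G).
\]
Hence the pair is $\delta$-close. Letting $\lambda\to\gamma-1$ completes the proof of Theorem \ref{strip}. \qed

\begin{remark}
For comparison, suppose closeness is measured by the phased data in \eqref{data}. Then both constants $2(b^2-a^2)/a$ and $2(b^2-a^2)/b$ become $b-a$.

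For the upper bound, Lemma \ref{band} applied to $e^{-ik(a+b)/2}U$ gives $[U]\le V_{(b-a)/2}$ on $\R$. So Lemma \ref{edge} applies at either face with $\sigma=1/(b-a)$. For the lower bound take $\eta=(b-a)\lambda^2(\log N/N)^2$ and $f_1=w$. Let $f_2$ be the polynomial on $I_1$ of degree below $2n$ with the same first $2n$ moments as $w$. Its Legendre expansion in $t$ and \eqref{legendre} give $\|f_2\|_{L^\infty}\le N^{2-2\gamma+2\lambda+o(1)}$, and $U=O(k^{2n})$.

This last pair has close intensities for all strengths at once, so no number of strengths improves on $b-a$. Relative to full phase information, a single intensity thus loses exactly the factor $2(1+b/a)$ at the near face and $2(1+a/b)$ at the far face. Both factors tend to $4$ as the dipole recedes from the source. The exactness refers to the class of Theorem \ref{strip}; we do not claim it for the smaller class of Corollary \ref{cone}.
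\end{remark}

\end{document}
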